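# Parallel Solutions for Sequentially Solvable Coordination of Multiple Robots on Roadmaps

Claude

*Autonomous unpublished manuscript*

**Abstract**—A standard guarantee for prioritized planning says that robots can be sent to their goals one after another if each has a path avoiding the starts of lower-priority robots and the goals of higher-priority robots. With $n$ robots and paths of length at most $L$, this can take time of order $nL$.

We strengthen the guarantee for robots that move in synchronous steps on a common undirected roadmap. a) The same condition yields a solution of makespan $O(((\mu+1)L+n)\log^2 n)$, where $\mu$ counts the vertices that are the start of one robot and the goal of another. The solution is computable in polynomial time from the priorities, and the bound is worst-case optimal up to the logarithmic factors. b) If $\mu=0$ and the roadmap is connected with at least $1004n$ vertices, makespan $O((L+n)\log^2 n)$ already follows when every group of at most three robots satisfies the condition on its own. No priority ordering of the whole team has to exist.

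*Note to Practitioners*—In a layout with narrow aisles, a parked vehicle may block others, and dispatching vehicles in a safe order can take as long as all their trips together. We show that on a roadmap with distinct start and destination places, this delay is avoidable. Up to logarithmic factors, the longest trip plus the number of vehicles is enough time. The result is theoretical and its constants are large.

## I. Introduction

Robots that share a floor must reach their destinations without collisions, and preferably without long waits. Prioritized planning [2] orders the robots and plans for one at a time. It can fail, but Čáp, Novák, Kleiner and Selecký [1, Theorem 2 and Corollary 3] found a condition under which their revised prioritized planning (RPP) succeeds: every robot has a path that avoids the starts of its successors and the goals of its predecessors. Their proof lets each robot wait until all predecessors have arrived. For $n$ robots with paths of length at most $L$, it bounds the completion time, or *makespan*, by $nL$.

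This waiting argument has been carried over to well-formed instances on graphs [3], [4] and to graphs of space-time convex sets [5]. The makespan estimate in [4] is again a product of the number of robots and a distance. The condition is also hard to test, since deciding whether a suitable ordering exists is NP-complete even on grids with obstacles [6]. Related hardness results appear in [7].

Complete graph algorithms need no ordering. On $N$ vertices, $O(N^3)$ single-robot moves suffice for every solvable pebble motion instance [8]. When all configurations are mutually reachable, the graph is not a cycle and two vertices are vacant, Nakamigawa and Sakuma [9] obtain $O(n\cdot\mathrm{diam}+n^3/(N-n)+n^2\log n)$ moves. Makespan bounds without the product term are known for interchangeable robots [10] and for obstacle-free grids [11]. The recent preprint [12] also studies the makespan of synchronous pebble motion; we have not been able to compare its bounds with ours.

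We improve the roadmap form of the guarantee in [1] in two respects.

1. **A stronger conclusion (Theorem 14).** The same condition gives makespan $O(((\mu+1)L+n)\log^2 n)$, where $\mu$ vertices are the start of one robot and the goal of another. Some instances require $\Omega((\mu+1)L+n)$. RPP itself can take $\Omega(nL)$ even when $\mu=0$.
2. **A weaker hypothesis (Theorem 13).** If $\mu=0$ and the roadmap is connected with at least $1004n$ vertices, the condition is needed only for groups of at most three robots. This strictly weaker requirement can be tested in polynomial time, and three cannot be replaced by two.

The main idea is a counting argument. When two robots change their order along a narrow passage in a sequential solution, one is parked where the other can drive around it. If endpoints are distinct, there are as many such places as robots that need reordering. They provide enough room to sort these robots in large batches.

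Several tools are borrowed. Staggered departures and the routing of interchangeable robots follow [10], [13]. Moving robots to a work area, permuting them and undoing the motion goes back to [8]. Sorting with stacks is classical [14], and divide-and-conquer sorting of robots on trees appears in [9]. Our clustering is the ball-growing method of [15].

## II. Problem Definition

A *roadmap* is a finite undirected graph $\mathcal G$. A *configuration* places the robots on distinct vertices. In one *step*, each robot stays or moves to an adjacent vertex. The result must be a configuration, and no two robots may exchange vertices. A *plan* is a sequence of steps, and its makespan is their number. This is the model of [3], [4]. Plans can be reversed, and plans in vertex-disjoint subgraphs can run in parallel.

**Problem 1** (Roadmap Coordination). Given a start configuration $s_1,\dots,s_n$ and a goal configuration $g_1,\dots,g_n$, find a plan leading from the first to the second.

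### Notation

The vertices $s_i,g_i$ are the *endpoints* of robot $i$. A vertex is *shared* if it is an endpoint of two robots, and $\mu$ is the number of shared vertices. The ball of radius $\rho$ around $v$ is $D(v,\rho)$. In asymptotic bounds, $\log n$ means $\log_2(2n)$.

A group of robots is *$L$-sequential* if it can be ordered so that each member has a start-to-goal path with at most $L$ edges that avoids the starts of later members and the goals of earlier members. Robots outside the group are ignored. Such an ordering is *admissible*. For the whole team, this is the condition of [1] with a bound on path length. It is inherited by every subgroup.

## III. Sequential Solutions

### Cost of Prioritized Planning

RPP gives each robot an earliest-arrival trajectory that avoids its predecessors and the starts of its successors. This need not produce any useful concurrency.

The examples below have two hubs $u,w$ joined by a corridor, which includes the hubs. A *crossing* is a time interval in which a robot travels from one hub to the other without leaving the corridor.

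**Proposition 2.** For $L\ge4$ and every $n$, there is an $L$-sequential instance with $\mu=0$ and a unique admissible ordering, for which RPP has makespan at least $n(L-2)$.

*Proof.* Let the corridor have $c=L-2$ vertices. For $i=0,\dots,n$, take an edge $a_ib_i$ and join $a_i$ to $u$ if $i$ is odd, and to $w$ otherwise. Robot $i$ travels from $a_i$ to $b_{i-1}$. For $i\ge2$ it must pass $s_{i-1}$, which forces the ordering.

By induction, robot $i$ crosses during $[(i-1)c+1,ic]$. It can do so by waiting at its start. Opposite crossings cannot overlap, so an earlier crossing would have to avoid the intervals of robots $i-1,i-3,\dots$. It would then coincide with the interval of one of $i-2,i-4,\dots$, causing a collision. ∎

With shared vertices, some of this delay is unavoidable for any algorithm.

**Proposition 3.** For $L\ge3$ and $0\le\mu<n$, some $L$-sequential instance with $n$ robots and at most $\mu$ shared vertices requires makespan $\Omega((\mu+1)L+n)$.

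*Proof.* Let the corridor have $L-2$ edges. Attaching $n$ start leaves to $u$ and $n$ goal leaves to $w$ forces makespan at least $L+n-1$.

For a second instance, put $k=\lfloor(\mu+1)/2\rfloor$. Attach leaves $a_0,\dots,a_{2k}$, the odd ones to $u$ and the even ones to $w$. Robot $i\le2k$ travels from $a_i$ to $a_{i-1}$, and the other robots rest on isolated vertices. During a crossing, the number $j$ of robots on the $u$-side of the crossing robot is constant. Counting leaves at the two hubs gives $j\le k$ and $2k-1-j\le k+1$. Simultaneously crossing robots have different values of $j$, so there are at most three of them. The makespan is at least $2k(L-2)/3$.

The larger of the two bounds proves the claim. ∎

### Pipelining

One-way traffic is easy to parallelize. A *trip* takes one robot along a path while all other robots stand outside that path.

**Proposition 4.** Consider a sequence of $k$ trips by different robots. Suppose that a function $\phi$ from the vertices to $\{0,\dots,\Delta\}$ increases by one along every edge of every trip. Then the same final configuration can be reached in at most $k+\Delta$ steps.

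*Proof.* Let the robot of trip $i$ visit each vertex $v$ of its path at time $\phi(v)+i$, and rest before and afterwards. Suppose that the robots of trips $i<j$ meet at $v$ at time $t$. Then $t>\phi(v)+i$ or $t<\phi(v)+j$. In the first case trip $i$ ends on the path of trip $j$. In the second, trip $j$ begins on the path of trip $i$. Both are impossible. Robots without a trip lie on none of the paths, and no edge is used in both directions. ∎

**Corollary 5** (cf. [10], [13]). In a tree of diameter $\Delta$, any $k$ robots can be brought onto any $k$ target vertices, in some order, within $k+\Delta$ steps.

*Proof.* Direct each edge away from the side with more robots than targets, and give it this surplus as its weight. Direct edges of weight zero arbitrarily. The orientation defines a suitable $\phi$.

While some weight is positive, choose a vertex with incoming weight and no outgoing weight. It is a vacant target. Follow positive edges backwards to the first occupied vertex. This is possible because a vacant vertex has at least as much incoming as outgoing weight. Send that robot to the target and reduce the weights on its path by one. No positive edge touches this target again, so no robot moves twice. Apply Proposition 4. ∎

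## IV. Reordering Robots in a Strip

A *strip* is a connected graph with a root whose other vertices are divided into a left and a right side. Each side has at least $n$ vertices, and no edge joins the sides. The *depth* of a vertex is its distance from the root, and $H$ is the largest depth. The *level* is the depth, taken with a minus sign on the left. Fix a breadth-first tree from the root.

Number the vertices $1,\dots,N$ by nondecreasing level, and identify them with their numbers. A vertex $w$ is *wide* if another vertex has the same level. It is *central* if $n<w\le N-n$.

Listing the robots by vertex number gives the *string* of a configuration. A robot's place in the string is its *rank*. If the robot of rank $j$ stands on $v$, then
$$j\le v\le N-n+j. \tag{1}$$

We treat exactly $n$ robots. The results also apply to fewer, since decreasing $n$ preserves strips and central vertices.

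### Strings and Edits

**Proposition 6.** Two configurations with the same string are connected by a plan of $O(H+n)$ steps.

*Proof.* It suffices to reach the *standard position*, in which the string occupies the last $n$ vertices. Suppose that $k$ robots stand on the left side or at the root.

1. Pack these robots onto $1,\dots,k$ by Corollary 5, without using the right side.
2. Send the other robots, in increasing order, to $k+1,\dots,n$.
3. Send them back, in decreasing order, to $N,N-1,\dots$.
4. Reverse the plan of item 1.
5. Send the first $k$ robots, in decreasing order, each to the last vacant vertex.

The trips in items 2, 3 and 5 follow the tree. They are unobstructed because one side is emptied from the root outwards and the other is filled from its deepest vertices. The level is strictly monotone along them, so Proposition 4 applies to each item. ∎

An *edit of $c$ robots* within a range of ranks removes $c$ robots from that part of the string and reinserts them anywhere in it. The room available for edits is measured by
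$$\alpha(k)=\#\{\text{wide left vertices }w\ge k\},$$
$$\beta(k)=\#\{\text{wide right vertices }w\le N-n+k\}.$$
The function $\alpha$ is nonincreasing, $\beta$ is nondecreasing, and each changes by at most one when $k$ increases by one. Reflecting the strip exchanges their roles.

**Proposition 7.** Fix a constant $C$ and let $1\le k\le n$. An edit of at most $C\alpha(k)$ robots within ranks $1,\dots,k$ takes $O((H+n)\log n)$ steps. So does an edit of at most $C\beta(k)$ robots within ranks $k,\dots,n$. In particular, so does any edit of at most $C$ times as many robots as there are central wide vertices.

*Proof.* We prove the first statement. The second follows by reflection, and the third holds because every central wide vertex is counted by $\alpha(n)$ or $\beta(1)$. Assume $z=\alpha(k)\ge1$.

**Two stacks.** Let $\ell$ be the depth of vertex $k$. The $z$ wide vertices have depth at most $\ell$. Hence, after deleting at most one vertex of each depth, at least $z/2$ left vertices of depth at most $\ell$ remain.

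Start with the forest $F$ formed by the left side of the tree. While some component $T$ satisfies $|F\setminus T|<z/4$, delete its top vertex from $F$.

The deleted vertices form a downward path of depths $1,\dots,j$ with $j<\ell$. Indeed, if this holds so far, then $|F|\ge z/2$ and the next component $T$ has more than $z/4$ vertices. It therefore hangs from the last deleted vertex, if there is one, and its top has depth $j+1$. If $j+1=\ell$, then $T$ has only one vertex of depth at most $\ell$. This gives $|F\setminus T|\ge z/2$, a contradiction.

At the end, $F$ still contains $1,\dots,k$, and its largest component misses at least $z/4$ of its vertices. Distribute the components between two sets, always adding to the smaller set. Their sizes differ by at most the size of the largest component. We obtain sets $X,Y$ with
$$|X|\ge|Y|\ge z/8,\qquad |X|+|Y|\ge k.$$
No vertex of either set is an ancestor of a vertex of the other. Each can thus be filled from its deepest vertex and emptied in reverse, without blocking the other.

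**Passes.** From the standard position, send a prefix of the string into $X$ and $Y$, and then bring it back. Such a *pass* splits the prefix into any two subsequences that fit and merges them in any way. It takes $O(H+n)$ steps by Proposition 4.

Let $E$ be a set of at most $|Y|$ robots among the first $k$. Two passes *gather* $E$ at the end of this range, preserving the order within $E$ and within its complement. The first pass uses the shortest prefix with $\min(|X|,k-|E|)$ robots outside $E$, and moves these robots to the front. Now put $t=\max(0,k-|E|-|X|)$. Since $t\le|Y|-|E|\le|X|$, the first $t$ robots are outside $E$. The second pass sends them and $E$ into $Y$, and the rest of the range into $X$. It merges the subsequences so that the $t$ robots come first and $E$ comes last.

**Edits.** To edit $E$, gather it and sort it by binary radix sort. For each bit of the desired rank within $E$, least significant first, gather the robots whose bit is one. Then reverse the plan that gathers $E$ in the desired string. This uses $O(\log n)$ passes.

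An edit of $Cz$ robots splits into $O(1)$ edits of at most $|Y|$ robots. Each inserts a batch correctly relative to the unedited robots and the earlier batches. ∎

### Solving a Strip

Two robots are *inverted* if their order differs in the start and goal strings.

**Proposition 8.** If an inverted pair is $L$-sequential in the strip, then one of its robots has a wide endpoint lying strictly between the endpoints of the other.

*Proof.* The order changes during one of the two trips. The resting robot then stands on a vertex $w$ between the endpoints of the moving robot. Levels change by at most one along an edge, so the trip visits the level of $w$ while avoiding $w$. ∎

A wide vertex near an end of the strip serves only some of the ranks. The next result shows that these limited ranges nevertheless suffice.

**Proposition 9.** Let each wide vertex be *owned* by at most one robot. Suppose that:

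- (a) no noncentral vertex is shared;
- (b) in every inverted pair, one robot owns a wide vertex $w$ such that either $w$ is central, or each of the two robots has an endpoint $\le w$ and an endpoint $\ge w$.

Then there is a solution of makespan $O((H+n)\log^2 n)$.

*Proof.* For $0\le k'\le k\le n$, let $Z(k',k)$ be the set of owners of wide vertices in $(k',N-n+k]$. Its size is at most $\alpha(k'+1)+\beta(k)$. Condition (b) gives:

> (∗) If two robots outside $Z(k',k)$ are inverted, then both have an endpoint $\le k'$, or both have an endpoint $>N-n+k$.

A robot *crosses* $k$ if exactly one of its initial and final ranks is at most $k$. Equally many robots, say $f(k)$, cross in each direction.

**Step 1: few robots cross.** We show that
$$f(k)\le2\bigl(\alpha(k+1)+\beta(k)\bigr). \tag{2}$$
Write $f=f(k)$ and $Z=Z(k,k)$. Let $A$ and $B$ be the robots crossing to the right and to the left. Let $F$ contain the $k-f$ robots with both ranks at most $k$, and $F'$ those with both ranks above $k$. Put $M=(A\cup B)\setminus Z$ and $z_0=|Z\cap(A\cup B)|$.

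Among the robots outside $Z$, let $U$ contain those with an endpoint $\le k$, and $U'$ those with an endpoint $>N-n+k$. By (a), $|U|\le k$ and $|U'|\le n-k$. By (1), $U\cap F'=U'\cap F=\emptyset$. We claim that
$$|U\cap M|\le f+|F\cap Z|,\qquad |U'\cap M|\le f+|F'\cap Z|. \tag{3}$$

For the first inequality we may assume that there is an $x\in U\cap M$. Suppose that some $e\in F\setminus Z$ is outside $U$. If $x\in B$, then $s_e<s_x$ and $g_x\le k<g_e$. If $x\in A$, the same holds with starts and goals exchanged. Thus $e$ and $x$ are inverted, contradicting (∗). Hence $F\setminus Z\subseteq U$, and $|U\cap M|\le k-|F\setminus Z|$. This is the first inequality, and the second is symmetric.

If $A\subseteq Z$ or $B\subseteq Z$, then $f\le|Z|$. Otherwise $M\subseteq U\cup U'$, because every pair in $A\times B$ is inverted. If $M$ lies within $U$ or within $U'$, then (3) and $|M|=2f-z_0$ again give $f\le|Z|$.

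In the remaining case, choose $x\in M\setminus U$ and $x'\in M\setminus U'$. By (∗) they cross in the same direction, say both lie in $A$. Then (∗) gives $B\setminus Z\subseteq U\cap U'$. Adding the inequalities in (3) yields
$$(2f-z_0)+(f-z_0)\le2f+|Z|-z_0.$$
Thus $f\le2|Z|$, which proves (2).

**Step 2: splitting the string.** Let $k_0$ be the largest $k\in\{1,\dots,n\}$ with $\alpha(k)\ge\beta(k)$, or zero if there is none. We bring the robots of final rank at most $k_0$ into the first $k_0$ places, with both parts in their initial relative order.

This is already so if $f(k_0)=0$. Otherwise put $\gamma=\max(\alpha(k_0+1),\beta(k_0))$. Then $f(k_0)\le4\gamma$, and both $\alpha(k_0)$ and $\beta(k_0+1)$ are at least $\gamma$. So each part permits edits of $O(\gamma)$ robots.

By symmetry assume $\gamma=\alpha(k_0+1)$. Take $j=\lceil\gamma/2\rceil$ misplaced robots of the right part, or let $j$ be their number if fewer remain. One edit brings them to ranks $k_0+1,\dots,k_0+j$. A second exchanges them with $j$ misplaced robots of the left part. It is permitted because $\alpha(k_0+j)\ge\gamma-j+1\ge j$. At most eight such rounds are needed. One more edit of the crossing robots in each part gives the required order.

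**Step 3: sorting each part.** By symmetry we treat the left part. For $k\le k_0$, let $\sigma_k$ be its arrangement in which ranks $k+1,\dots,k_0$ hold their final robots and the other robots are in their initial relative order. We have reached $\sigma_{k_0}$ and need $\sigma_0$.

Given $k\ge1$, let $k'\ge0$ be least with $\alpha(k'+1)\le2\alpha(k)$. Then $k'<k$. Let $E$ consist of $Z(k',k)$ and the robots crossing $k'$ or $k$. By (2) and $\beta(k)\le\alpha(k)$,
$$|E|\le9\bigl(\alpha(k'+1)+\beta(k)\bigr)\le27\alpha(k).$$
A robot outside $E$ with final rank at most $k$ has both ranks in $[1,k']$ or both in $(k',k]$. By (1) and (∗), no two robots of the second kind are inverted. Hence $\sigma_k$ and $\sigma_{k'}$ agree after deleting $E$, and one permitted edit connects them.

If $k'>0$, then $2\alpha(k)<\alpha(k')\le\alpha(k)+n$. So $\alpha$ more than doubles in every round but the last, and this can happen only while $\alpha(k)<n$. There are $O(\log n)$ edits in total. Propositions 6 and 7 finish the proof. ∎

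## V. General Roadmaps

Call a vertex $v$ *roomy* if $|D(v,\rho)|>2\rho+3n$ for some integer $\rho\in[n,500n]$. Near roomy vertices, robots can be rearranged freely. Elsewhere the roadmap resembles a path or a cycle.

### Roomy Regions

**Proposition 10.** Let $\lambda\ge500n$. Suppose that some robots are assigned distinct vacant targets, and that the position and target of each such robot $i$ lie in $D(v_i,\lambda)$ for a roomy vertex $v_i$. In $O(\lambda\log^2 n)$ steps, these robots can reach their targets while all others return to their current positions.

*Proof.* First consider a ball witnessing that $v$ is roomy. Its breadth-first tree $T$ has more than $5n$ vertices and diameter at most $2\rho$. Root $T$ at a centroid and distribute the branches greedily between two sides. Each side has at least $|T|/4-1/2\ge n$ vertices, so $T$ is a strip. It has at most $2\rho+1$ levels, hence at least $3n$ wide vertices, of which at least $n$ are central. By Propositions 6 and 7, any rearrangement in $T$ takes $O(n\log n)$ steps.

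Consequently, any rearrangement in a connected subgraph of diameter $\Delta$ containing $T$ takes $O(\Delta+n\log n)$ steps. Corollary 5 gives plans from both configurations into $T$. Run the first, rearrange inside $T$, and reverse the second.

Now form a graph on the robots still to be delivered, joining two when their balls $D(v_i,\lambda)$ intersect. Choose a robot and the least $j\ge0$ for which its $(j+1)$-neighborhood is at most twice as large as its $j$-neighborhood. Then $j\le\log_2 n$. Declare the smaller neighborhood a cluster, delete the larger, and repeat in the remaining graph.

The clusters contain at least half of these robots. The union of a cluster's balls is connected and has diameter $O(\lambda\log n)$, and these unions are disjoint. All clustered robots can therefore be delivered in parallel in $O(\lambda\log n)$ steps. After $O(\log n)$ rounds none remain. ∎

### Thin Regions

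A *chain* is a union of a sequence of connected subgraphs, called *pieces*. Consecutive pieces share exactly one vertex, their *joint*, and other pieces are disjoint. A *ring* is the cyclic version. A piece with two joints is *inner*.

**Proposition 11.** A connected graph $K$ with at least $1004n$ vertices and no roomy vertex is a chain or a ring with the following properties:

- (i) any $n$ consecutive inner pieces have fewer than $7n$ vertices together, and an end piece has at most $31n$;
- (ii) within an inner piece, no third vertex separates its two joints;
- (iii) there are more than $100n$ inner pieces.

*Proof.* Let $Q$ be a simple path or cycle, and call the components of $K-Q$ *side components*. Suppose that $q$ is the middle vertex of a subpath of $Q$ with $20n$ edges. Since $q$ is not roomy,
$$|D(q,10n)\setminus Q|<3n. \tag{4}$$
Thus every side component adjacent to $q$ has fewer than $3n$ vertices. Call components of this size *small*, and the others *large*.

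If $Q$ is a shortest path, a small component $W$ *bypasses* the vertices strictly between its extreme neighbors on $Q$. There are at most $|W|$ of them. If $W$ bypasses a vertex within $2n$ of $q$ along $Q$, it lies in $D(q,8n)$. By (4), at least $n+2$ of the $4n+1$ vertices around $q$ are bypassed by no small component.

Take a shortest path $Q=q_0\dots q_d$ realizing the diameter. Balls of radius $500n$ have at most $1003n$ vertices, so $d>500n$. Large components attach only to the first and last $10n$ vertices of $Q$.

**No large component attaches at both ends.** Take as joints the unbypassed vertices $q_p$ with $10n\le p\le d-10n$. Cut $Q$ at the joints, and assign each side component to a subpath containing all its neighbors. This gives a chain.

Any $n$ consecutive inner pieces contain $n+1$ joints, hence at most $4n$ vertices of $Q$. Their side components lie within $7n$ of their first joint, so (4) bounds their total size by $3n-1$.

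The first joint $q_p$ has $p\le14n$. For $v$ in the first piece, $\operatorname{dist}(v,q_p)+d-p=\operatorname{dist}(v,q_d)\le d$. This piece therefore lies in $D(q_p,14n)$ and has at most $31n$ vertices. The last piece is symmetric. Property (ii) holds because every nonjoint vertex of $Q$ in an inner piece is bypassed.

**Some large component attaches at both ends.** Choose an unbypassed vertex $y$ within $2n$ of $q_{\lfloor d/2\rfloor}$ along $Q$. Split it into $y^-$ and $y^+$, one for each half of $Q$. Each adjacent small component attaches to only one half, including $y$, and is assigned to the corresponding copy.

The copies are connected, but only by paths through a large component. Such paths have more than $20n$ edges. Take a shortest one, $Q'$. It closes to a cycle in $K$ for which (4) holds at every vertex, so all its side components are small. Measuring bypasses along $Q'$, take $y$ and the other unbypassed vertices as joints. The argument for inner pieces now gives a ring with (i) and (ii).

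In both cases (iii) follows from (i) and the size of $K$. ∎

Consecutive pieces that do not close a ring form a strip when rooted at a joint with at least $n$ pieces on either side. We use "beyond" to mean away from the root. Such a strip has the following property:

> (W) A vertex with at least $10n$ pieces of the strip beyond it is central. If it is not a joint, it is also wide.

Indeed, by (i), at least $n$ joints beyond the vertex have greater depth. These joints and the opposite side of the strip make it central. If it is not a joint, (ii) gives a path from the root to such a joint that avoids it. This path contains another vertex of its level.

**Proposition 12.** Let $K$ be as in Proposition 11. Suppose that it contains at most $n$ robots, no vertex is shared, and every group of at most three robots is $L$-sequential in $K$. Then there is a solution of makespan $O((L+n)\log^2 n)$.

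*Proof.* Put $\Lambda=L+10n$. Give consecutive joints consecutive integer *positions*, cyclically in a ring, and give the other vertices of each piece the corresponding half-integer. An edge changes position by at most one. Distances in this proof refer to positions. Each robot owns its original endpoints.

A *bead* is a robot whose two endpoints are joints. Two beads whose paths lie in a strip are not inverted, because a bead resting on a joint cannot be passed. Similarly, three beads in a ring keep their cyclic order in a sequential solution. Hence all beads have the same cyclic order at their starts and at their goals.

**Case 1: a chain with fewer than $30\Lambda$ pieces.** Root it at a middle joint. It is a strip with $H=O(\Lambda)$, and Propositions 8 and 9 apply.

**Case 2: a ring with fewer than $30\Lambda$ pieces.** Among two nearly opposite joints, choose $y$ so that the $11n$ pieces on either side of it together contain at most half of the nonjoint vertices. In one piece $P$ at $y$, delete the edges from $y$ to the component of $P-y$ containing the other joint. This opens the ring into a chain, which we root at a middle joint. By (W), at least half of the nonjoint vertices are central and wide. Every robot other than a bead owns a nonjoint vertex, so Proposition 7 permits an edit of all these robots.

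By Proposition 6, move all robots onto joints without changing the string. Shortest paths within the pieces form a cycle through the joints, and the strip numbers its vertices in cyclic order. Advancing all robots together around this cycle produces any cyclic shift of the string in $O(\Lambda)$ steps. Choose a shift that puts the beads in their goal order. One edit and Proposition 6 complete the solution.

**Case 3: at least $30\Lambda$ pieces.** Divide the pieces into *segments* of between $10\Lambda$ and $20\Lambda$ pieces. The joints between segments are *cuts*, and each cut belongs to the segment on its left.

*First phase.* At each cut $y$, use the strip rooted at $y$ with $3\Lambda$ pieces on either side. These strips are disjoint. Call a robot *handled* if it starts within $\Lambda$ of a cut. Place the robots handled at $y$ on consecutive joints, in the order of their goal positions. Choose the joints so that exactly the robots whose goals are at or left of $y$ stand at or left of $y$. All other robots keep their places.

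The joints used are within $n$ of $y$, and the unhandled robots lie beyond the joints at distance $\Lambda$. The handled beads keep their order. Thus the old and new strings agree after deleting the handled robots that are not beads. By (W), each of these owns a central wide vertex, so one edit suffices. Afterwards every robot stands in the segment containing its goal.

*Second phase.* Extend each segment by $3\Lambda$ pieces past each of its cuts, and root this strip at a middle joint of the segment. Strips of nonadjacent segments are disjoint, so three parallel rounds cover all segments. Robots in the segment are *native* and are sent to their goals. Other robots in the strip take their current vertices as goals. We check the hypotheses of Proposition 9.

A shared vertex must be a joint used in the first phase, and is central by (W). This gives (a).

For (b), take an inverted pair in which neither robot owns a central wide vertex. Two nonnative robots are not inverted. Neither are two native beads, since the first phase preserved the order of beads. A native bead travels between joints of the segment, and nonnative robots stand beyond these joints, so such a pair is not inverted either.

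The pair therefore contains a native robot $i$ that is not a bead. By (W), the segment contains an end of the chain, and both original endpoints of $i$ lie within $2\Lambda$ of that end. In particular, $i$ was not handled. All handled and nonnative robots of this strip start and finish on the other side of the root, near or beyond the segment's only cut. So the second robot is also native and unhandled. Both retain their original tasks, and their paths of length at most $L$ lie in the strip. Proposition 8 gives (b).

All strips used have $H=O(\Lambda)$ by (i), which proves the bound. ∎

### The Combined Algorithm

Algorithm 1 parks the robots that have access to a roomy region, solves the thin regions, and then delivers the parked robots.

> **Algorithm 1: Coordination without priorities**
>
> 1. Let $\mathcal R$ be the union of the balls $D(v,500n)$ over all roomy $v$.
> 2. Call robot $i$ *near* if $\operatorname{dist}(s_i,\mathcal R)\le L+1004n$. Choose for it a closest such ball $D(v_i,500n)$.
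> 3. Move the near robots to distinct vertices of their balls that are not endpoints (Proposition 10).
> 4. Solve the tasks of the other robots in the components of $\mathcal G-\mathcal R$, in parallel (Proposition 12).
> 5. Move the near robots to their goals (Proposition 10).

#### Properties

**Theorem 13.** Let the roadmap be connected with at least $1004n$ vertices, and let $\mu=0$. If every group of at most three robots is $L$-sequential, then Algorithm 1 finds a solution of makespan $O((L+n)\log^2 n)$ in polynomial time.

*Proof.* Each chosen ball has more than $5n$ vertices, so the parking places in line 3 exist. The start, parking place and goal of a near robot lie within $\lambda=2L+1504n$ of $v_i$. Its goal is vacant before line 5. Hence Proposition 10 applies in lines 3 and 5.

For any other robot, $D(s_i,L+1004n)$ avoids $\mathcal R$. Its component of $\mathcal G-\mathcal R$ therefore has at least $1004n$ vertices and contains every path of length at most $L$ from $s_i$. A vertex roomy in this component would be roomy in $\mathcal G$, so there is none. After line 3 the component contains no near robot. Proposition 12 applies.

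All constructions use breadth-first searches, greedy choices and polynomially many explicit trips. ∎

When an admissible ordering of the whole team is given, the restrictions on the roadmap and on $\mu$ can be removed.

**Theorem 14.** On any roadmap, an $L$-sequential instance with $n$ robots and $\mu$ shared vertices has a solution of makespan
$$O\bigl(((\mu+1)L+n)\log^2 n\bigr).$$
It can be computed in polynomial time from an admissible ordering.

*Proof.* Consider a block of consecutive robots in the ordering. Keep earlier robots at their goals and later robots at their starts, and delete the vertices they occupy. The paths of the block survive. Its robots thus form sequential instances in the remaining components, and these can be solved in parallel.

**Dense components.** Write the bound of Theorem 13 as $C(L+n)\log^2 n$. We claim that a connected sequential instance with $\mu=0$ and fewer than $1004n$ vertices has a solution of makespan at most $C'n\log^2 n$, where $C'=\max(1004,3015C)$.

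This is clear for $n=1$. Otherwise split the ordering into two blocks of nearly equal sizes $n_1,n_2\ge n/3$. In block $b$, consider a component with $n'\le n_b$ robots. If it has fewer than $1004n'$ vertices, induction bounds its makespan by $C'n_b\log^2 n$. If not, apply Theorem 13 with path length at most $1004n$. This gives $1005Cn\log^2 n\le C'n_b\log^2 n$. Adding the bounds for the two blocks proves the claim.

**General instances.** If $s_i=g_j$ with $i\ne j$, then $i$ precedes $j$. Start a new block at each such $j$. There are at most $\mu+1$ blocks, and no two robots of a block share a vertex. Each component of a block with $n_b$ robots is covered by Theorem 13 or by the claim, so the block takes $O((L+n_b)\log^2 n)$ steps. Sum over the blocks. ∎

By Proposition 3, the bound is worst-case optimal up to the factor $\log^2 n$. On grids it transfers to the continuous trajectories of [1].

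**Corollary 15.** Consider circular robots of radius at most $r$ and maximum speed at least $v$. Let the roadmap be part of a square grid of spacing $h>2\sqrt2\,r$, with clearance $r$ in the workspace. If the condition of [1, Theorem 2] is met by roadmap paths of length at most $\ell$, then conflict-free trajectories bring all robots to their goals in time $O(((\mu+1)\ell+nh)\log^2 n/v)$.

*Proof.* Execute each step of Theorem 14 at uniform speed in time $h/v$. During a step, the difference of two robot positions moves between nonzero grid points, along a grid line or a cell diagonal. It could pass through zero only in a forbidden exchange. Its length therefore stays at least $h/\sqrt2>2r$. ∎

### Checking Solvability

The hypothesis of Theorem 13, together with the least valid $L$, can be determined by $O(n^3)$ breadth-first searches. This contrasts with the NP-completeness of finding an ordering of the whole team [6].

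The hypothesis is strictly weaker than the existence of such an ordering. Attach $n\ge4$ edges $a_ib_i$ to a hub through their vertices $a_i$, and add a path long enough to reach $1004n$ vertices. Send robot $i$ from $a_i$ to $b_{i+1}$, with indices modulo $n$. Robot $i+1$ must precede robot $i$, so no admissible ordering exists. Yet every proper subgroup is $3$-sequential.

Pairs would not suffice. On a long cycle, any two robots with distinct endpoints are sequential, but three robots cannot reverse their cyclic order.

### Limitations

The results concern a common roadmap on which robots at different vertices do not collide. They do not improve [1] for unrestricted paths of differently sized robots in a continuous workspace. The algorithm is centralized, and it may temporarily move a robot away from its goal.

Optimality is meant in the worst case over $n$, $L$ and $\mu$, and implies no approximation ratio for a particular instance. The lower bounds use vertices of high degree and are not claimed for grids. The constant $1004$ has not been optimized.

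## VI. Conclusion

On roadmaps, the condition that lets robots travel one after another also lets them finish in $O((L+n)\log^2 n)$ steps, provided that no endpoints are shared. Each shared vertex adds at most $O(L\log^2 n)$ steps, and this dependence is necessary up to the logarithms. Without shared vertices, and on connected roadmaps with at least $1004n$ vertices, the condition only has to hold for groups of three robots.

We leave open whether the logarithmic factors can be removed, and whether the three-robot criterion holds without the assumption on roadmap size.
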